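# Sample-efficient Checking of Concepts: Verifying an Alignment without Learning It

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models are interpretable only if their internal variables correspond to the intended concepts. Fokkema, van Erven and Magliacane (2025) align $d$ learned causal representations with $d$ concepts from on the order of $\log d$ labelled examples, assuming that the two agree up to a permutation and element-wise transformations. We ask how many labelled examples it takes to check this assumption. The answer can be independent of $d$: an alignment can be verified to exist while only a vanishing fraction of it can be found.

For arbitrary joint distributions, estimating the fraction of aligned concepts to accuracy $\varepsilon$ takes $\Theta(\log(\kappa/\varepsilon))$ examples, where $\kappa\in[1,d]$ measures the dependence within the concepts and within the representations. This holds above an explicit level of agreement, below which the cost jumps to $\Theta(\log d)$. For Gaussian data we derive the limit experiment under arbitrary linear entanglement. It determines the number of examples needed to tell a permutation from a rotation up to an additive constant, even under strong equicorrelation. It also characterizes the disentanglement scores that can be estimated from a bounded number of examples. The mean correlation coefficient is not among them.

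## 1 Introduction

Concept bottleneck models make predictions through a layer of human-interpretable concepts (Koh et al., 2020), and annotating these concepts is expensive. Fokkema et al. (2025) reduce this cost in two stages. A causal representation learning (CRL) method first extracts $M=(M_1,\dots,M_d)$ from unlabelled data. A few labelled examples are then used to match $M$ to the concepts $C=(C_1,\dots,C_d)$. Their guarantees assume that, up to annotation noise,
$$C_i=T_i(M_{\pi(i)}),\qquad i=1,\dots,d, \tag{1}$$
for a permutation $\pi$ and invertible maps $T_i$.

Relation (1) holds only if the first stage has succeeded and has found the variables that the annotator has in mind. A matching algorithm returns a permutation in either case. If checking (1) required many more labels than using it, the savings would be lost. The obvious check is to estimate $\pi$ and inspect the fit, which costs at least of order $\log d$ examples.

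We show that the permutation does not have to be estimated. Our first method counts the pairs $(C_i,M_j)$ with a large sample rank correlation and subtracts the count expected by chance. With a bounded number of examples, almost every counted pair is a false match. The excess nevertheless estimates the number of true matches, without any assumption on how $C$ and $M$ are coupled (Thm. 1). We prove matching lower bounds and locate the level of agreement at which dimension-free checking becomes impossible (Thm. 2).

Our second method is for Gaussian data, where we describe all the permutation-invariant information in a bounded number of examples (Thm. 3). Consider the equicorrelated design from the experiments of Fokkema et al., with correlation $\rho$ and noise variance $\sigma^2$, and set $\mathcal I=\frac12\log(1+(1-\rho)/\sigma^2)$. For large $d$, detecting entanglement of size $\varepsilon$ takes
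$$\log(1/\varepsilon)/\mathcal I+O(1)$$
examples (Thm. 4). Finding most of $\pi$ takes at least $(1-o(1))\log(d)/\mathcal I$. Checking thus replaces $d$ by $1/\varepsilon$, with the same constant.

## 2 Related Work

Learned concepts and representations are usually evaluated by plug-in scores, such as impurity scores (Espinosa Zarlenga et al., 2023) or the mean correlation coefficient (MCC). Joshi et al. (2026) show that the sample MCC of an uninformative encoder is of order $\sqrt{\log(d)/n}$. We show that no estimator of the MCC avoids this error, and determine which scores can be estimated without growth in $d$.

The closest statistical work concerns the broken sample problem (Bai and Hsing, 2005), also known as correlation detection in databases (K and Nazer, 2022; Elimelech and Huleihel, 2023). Its records are our concepts, and its features are our examples. Jiao et al. (2025) obtain the sharp detection thresholds, together with Gaussian limits for spectral tests. In the Gaussian model, detection needs a bounded number of features, while recovery needs logarithmically many (Dai et al., 2019; Kunisky and Niles-Weed, 2022). Gong et al. (2026) extend detection to unknown linear relations between matched records.

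A gap between detection and recovery is therefore known. However, these results take the records to be independent and test a hidden matching against *independence* of the two databases. An entangled representation can be just as dependent on the concepts as a disentangled one. Our problem is to distinguish a matching from other forms of dependence, while allowing the concepts to depend on each other.

Several of our tools are borrowed. Excess counts of significant tests go back to Tukey's higher criticism (see Donoho and Jin, 2004) and to Schweder and Spjøtvoll (1982). Large sample correlations are counted by Hero and Rajaratnam (2011) and, for databases, by Tamir (2022). Expansions of shuffled likelihood ratios appear in Bai and Hsing (2005) and Elimelech and Huleihel (2024). We combine them with the limit theory of Rubin and Vitale (1980) and Peccati and Tudor (2005) to handle arbitrary mixing matrices.

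## 3 Framework and Main Definitions

We observe $n$ independent *labelled examples* from the law of $(C,M)\in\mathbb R^d\times\mathbb R^d$. They form the rows of matrices $\mathbf C,\mathbf M\in\mathbb R^{n\times d}$, with columns $\mathbf C_i,\mathbf M_j$.

Continuous invertible maps of an interval are monotone, so we measure agreement by ranks. For two independent examples, let
$$u_i=\operatorname{sign}(C_i-C_i'),\qquad v_j=\operatorname{sign}(M_j-M_j'),$$
with ties broken by independent fair coins. Discrete variables are thus allowed. Kendall's correlation between $C_i$ and $M_j$ is $\tau_{ij}=\mathbb E[u_iv_j]$.

**Definition 1.** The *aligned fraction* at level $t$ is
$$\nu(t)=\max_{\pi}\tfrac1d\,\#\{i:|\tau_{i\pi(i)}|\ge t\}.$$
Given $0<\gamma<t<1-\gamma$ and $\varepsilon>0$, an estimate $\hat\nu$ is *accurate* if
$$\nu(t+\gamma)-\varepsilon\le\hat\nu\le\nu(t-\gamma)+\varepsilon .$$

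For continuous variables and monotone $T_i$, relation (1) gives $\nu(1)=1$. Annotation noise lowers the level up to which $\nu=1$. An accurate estimate distinguishes $\nu(t+\gamma)=1$ from $\nu(t-\gamma)<1-2\varepsilon$.

**Definition 2.** With $(u',v')$ an independent copy of $(u,v)$, the *dependence index* is
$$\kappa=\tfrac1d\left(\mathbb E\langle u,u'\rangle^4\;\mathbb E\langle v,v'\rangle^4\right)^{1/4}.$$

The index depends only on the separate laws of $C$ and $M$, and always lies in $[1,d]$. It can be bounded even when some correlations are close to one. App. C verifies two examples:

- If $C$ and $M$ each split into independent groups of at most $s$ coordinates, then $\kappa\le\sqrt3\,s$.
- If both have continuous marginals and Gaussian copulas whose correlation matrices have operator norm at most $\lambda$, then $\kappa\le4\lambda$.

Let $\mathcal P(d,K,\tau_0)$ be the class of laws with $\kappa\le K$ and
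$$|\mathbb E[u_iu_j]|\le\tau_0,\qquad|\mathbb E[v_iv_j]|\le\tau_0\qquad\text{for all }i\ne j. \tag{2}$$
The *label complexity* $n^\star$ is the least $n$ for which some estimator is accurate with probability at least $2/3$ under every law in this class.

## 4 Distribution-free Checking with Excess Counts

In this section we determine $n^\star$ up to constants. Proofs are in App. A.

**Method.** We treat each of the $d^2$ pairs as a test of independence, and estimate how many rejections are not due to chance.

> **Algorithm 1** Estimating the aligned fraction
> 1. Input: level $t$ and $n=2m$ labelled examples.
> 2. Pair up the examples to obtain signs $(u^{(\ell)},v^{(\ell)})$, $\ell=1,\dots,m$.
> 3. $\hat\tau_{ij}\leftarrow\frac1m\sum_\ell u_i^{(\ell)}v_j^{(\ell)}$ for all $i,j$.
> 4. $q\leftarrow\mathbb P(|2\,\mathrm{Bin}(m,\frac12)-m|\ge tm)$.
> 5. Return $\hat\nu=\frac1d\left(\#\{(i,j):|\hat\tau_{ij}|\ge t\}-qd^2\right)$.

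**Theoretical Analysis.** For fixed $m$ there are about $qd^2$ false matches, against at most $d$ true ones. The method works because the number of false matches fluctuates only on the scale $\sqrt q\,d$, and $q$ is exponentially small in $m$. Write $\eta(s)=\frac1d\#\{(i,j):|\tau_{ij}|\ge s\}$.

**Theorem 1.** *For every law of $(C,M)$ and every $m\ge1/t$,*
$$\mathbb E\operatorname{dist}\big(\hat\nu,\,[\eta(t+\gamma),\eta(t-\gamma)]\big)\le13\,\kappa\,m^2e^{-m\gamma^2/4}. \tag{3}$$
*If (2) holds and $t-\gamma>(1+\tau_0)/2$, then for $\varepsilon,\delta\in(0,1)$ the estimate is accurate with probability at least $1-\delta$ whenever*
$$n\ge\frac{16}{\gamma^2}\log\frac{500\,\kappa}{\gamma^4\varepsilon\delta}.$$

The representation may be any nonlinear mixture of the concepts, and annotation errors may be dependent. The next result shows that the dependence on $\kappa$ and $\varepsilon$ is optimal, and that the condition on $t$ is necessary.

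**Theorem 2.** *Fix $\tau_0\in[0,1)$ and $t\in(0,1)$ with $t\ne(1+\tau_0)/2$, and fix a sufficiently small $\gamma>0$. Uniformly over $4\le K\le d$ and $1/d\le\varepsilon\le1/25$,*
$$n^\star\asymp\begin{cases}\log(K/\varepsilon)&\text{if }t>(1+\tau_0)/2,\\[2pt] \log d&\text{if }t<(1+\tau_0)/2,\end{cases}$$
*with constants that depend only on $t,\gamma,\tau_0$.*

Above $(1+\tau_0)/2$, no variable can agree with two others, so counting agreements is enough. Below it, one must also learn whether two agreements share a variable, which costs $\log d$ examples. For independent standard Gaussian $M_j$ and $C_i=M_{\pi(i)}+\mathcal N(0,\sigma^2)$, the critical level $1/2$ corresponds to $\sigma=1$.

The lower bound in $K$ uses pairwise independent coordinates. A bound on pairwise correlations, such as the incoherence condition used for the Group Lasso, therefore cannot replace $\kappa$.

## 5 Gaussian Checking with Hermite Features

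We now turn to sharp constants and to general scores. Proofs are in App. B. In the *whitened model*, $(C,M)$ is centered Gaussian with
$$\operatorname{Cov}(C)=\operatorname{Cov}(M)=I_d,\qquad\mathbb E[CM^\top]=R,\qquad\|R\|_{\rm op}\le r<1. \tag{4}$$
The matrix $R$ need not be sparse. Let $P_R$ be the law of $(\mathbf C,\mathbf M)$. Let $\bar P_R$ be its *shuffled* version, in which the columns of $\mathbf C$ and of $\mathbf M$ are permuted uniformly and independently.

**Method.** Let $h_k$ be the orthonormal Hermite polynomials. For $\alpha\in\mathbb N_0^n$ put $h_\alpha(x)=\prod_\ell h_{\alpha_\ell}(x_\ell)$ and $|\alpha|=\sum_\ell\alpha_\ell$. We sum these features over each side separately:
$$X_\alpha=\frac1{\sqrt d}\sum_ih_\alpha(\mathbf C_i),\qquad Y_\alpha=\frac1{\sqrt d}\sum_jh_\alpha(\mathbf M_j).$$
No pair $(i,j)$ is examined, yet for $\alpha\neq0$ the product $X_\alpha Y_\alpha$ is unbiased for $\mu_{|\alpha|}(R)$, where
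$$\mu_k(R)=\frac1d\sum_{i,j}R_{ij}^k\in[-r^k,r^k].$$

**Theoretical Analysis.** In the limit, these statistics contain all the information in the shuffled data. Let $\mathcal A=\mathbb N_0^n\setminus\{0\}$. Let $Q_\mu$ be the law of independent bivariate normal pairs $(X_\alpha,Y_\alpha)_{\alpha\in\mathcal A}$ with standard marginals and correlations $\mu_{|\alpha|}$.

**Theorem 3.** *Fix $n$ and $r$, and let $d\to\infty$ along any sequence. Suppose $\mu_k(R_d)\to\mu_k$ and $\mu_k(R_d')\to\mu_k'$ for all $k\ge1$. Then under $P_{R_d}$ the finite-dimensional distributions of $(X_\alpha,Y_\alpha)_\alpha$ converge to those of $Q_\mu$, and*
$$\mathrm{TV}(\bar P_{R_d},\bar P_{R_d'})\to\mathrm{TV}(Q_\mu,Q_{\mu'}).$$
*If shuffling also gives each column an independent random sign, the same holds with $k$ and $|\alpha|$ restricted to even values.*

Our first application is the equicorrelated model
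$$M\sim\mathcal N\big(0,(1-\rho)I_d+\rho\mathbf 1\mathbf 1^\top\big),\qquad C=BM+\sigma\xi, \tag{5}$$
where $\xi\sim\mathcal N(0,I_d)$ is independent of $M$. Here $\rho\in[0,1)$ and $\sigma>0$ are known, and $B$ is an unknown orthogonal matrix. Define
$$\operatorname{mcc}(B)=\max_\pi\tfrac1d\sum_i|B_{i\pi(i)}|.$$
We test whether $B$ is a signed permutation, so that (1) holds up to noise, against $\operatorname{mcc}(B)\le1-\varepsilon$. Let $\mathrm{Err}(n,d,\varepsilon)$ be the minimax sum of the two error probabilities.

**Theorem 4.** *Let $\mathcal I=\frac12\log(1+(1-\rho)/\sigma^2)$. There is $c=c(\rho,\sigma)$ such that, for all $n\ge2$ and $0<\varepsilon\le1/4$,*
$$1-c\,\varepsilon e^{n\mathcal I}\le\liminf_{d\to\infty}\mathrm{Err}(n,d,\varepsilon)\le\limsup_{d\to\infty}\mathrm{Err}(n,d,\varepsilon)\le\frac{c}{(\varepsilon e^{n\mathcal I})^2}.$$
*In contrast, if $B$ is a uniformly random permutation matrix, any estimated permutation is correct on an expected fraction at most $(n\mathcal I+1)/\log d$ of the concepts.*

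The last statement is a standard Fano-type bound, included for comparison. Note that $\kappa$ is of order $d$ when $\rho>0$. The test overcomes this by spending one example to remove the common factor.

Our second application concerns evaluation metrics in model (4). A *score* is a real function $s(R)$ that is invariant under signed permutations of the rows and of the columns. It is *dimension-free* if for every $\varepsilon>0$ there is an $n$ with the following property: for all large $d$, some estimator is within $\varepsilon$ of $s(R)$ with probability at least $2/3$, for every $R$.

**Corollary 5.** *A score is dimension-free if and only if $s(R_d)-s(R'_d)\to0$ whenever $d\to\infty$ along a sequence and $\mu_k(R_d)-\mu_k(R_d')\to0$ for all even $k\ge2$.*

A bounded number of examples thus reveals the distribution of the entries of $R$, but not their arrangement. By polynomial approximation, $\frac1d\sum_{ij}R_{ij}^2\,\psi(|R_{ij}|)$ is dimension-free for every continuous $\psi$. The MCC depends on the arrangement, and we can quantify the cost.

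**Proposition 6.** *In model (4), for fixed $r$ and all large $d$, the minimax mean absolute error for estimating $\operatorname{mcc}(R)$ is of order $\min\{1,\sqrt{\log(d)/n}\}$.*

## 6 Conclusions and Discussion

Whether representations and concepts agree up to a permutation can be checked with a number of labelled examples that does not grow with the number of concepts. Without a parametric model, this is possible when dependence is limited and the required agreement exceeds $(1+\tau_0)/2$. Otherwise the cost grows logarithmically, in $\kappa$ or in $d$.

There are several limitations. The results are theoretical, and the constants in Thm. 1 promise no gain on benchmarks with about ten concepts. As in Fokkema et al. (2025), each labelled example is annotated with all concepts. The part of $\kappa$ that concerns $M$ can be estimated from unlabelled data, but the part that concerns $C$ is an assumption. Thm. 4 lets $d\to\infty$ for fixed $n$ and $\varepsilon$. Finally, we do not treat the critical level itself, or concepts that correspond to multidimensional blocks.

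## A Proofs for Distribution-free Checking

### A.1 Proof of Theorem 1

For a pair $p=(i,j)$ let $w_p=u_iv_j$ and $F_p=\mathbb 1\{|\hat\tau_p|\ge t\}$, so that $\hat\nu=\frac1d\sum_p(F_p-q)$. Since $\langle w,w'\rangle=\langle u,u'\rangle\langle v,v'\rangle$, Cauchy–Schwarz gives
$$\sum_{p,p'}(\mathbb E\,w_pw_{p'})^2=\mathbb E\langle w,w'\rangle^2\le\kappa^2d^2,\qquad\sum_p\tau_p^2=\mathbb E\langle w,w'\rangle\le\kappa d. \tag{6}$$
Call $p$ *weak* if $|\tau_p|\le1/m$. By Hoeffding's inequality, $q\le2e^{-mt^2/2}$.

**Weak pairs.** Take weak $p,p'$, possibly equal, and write $x=\tau_p$, $y=\tau_{p'}$, $z=\mathbb E\,w_pw_{p'}$. We claim that
$$\big|\mathbb E(F_p-q)(F_{p'}-q)\big|\le e^3q\,(m^2z^2+m^4x^2y^2). \tag{7}$$

Suppose first that $|z|>1/m$. The law of $(w_p^{(\ell)})_{\ell\le m}$ has density at most $(1+1/m)^m\le e$ with respect to the uniform law on $\{\pm1\}^m$. Hence $\mathbb E(F_p-q)^2\le eq$, and likewise for $p'$. Cauchy–Schwarz now gives (7).

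Suppose next that $|z|\le1/m$. As a function on $\{\pm1\}^m$, $F_p$ is an even indicator with uniform mean $q$. Its Fourier expansion is therefore
$$F_p-q=\sum_S\hat F(S)\prod_{\ell\in S}w_p^{(\ell)},\qquad|\hat F(S)|\le q,$$
over nonempty sets $S$ of even size. A pair $(S,S')$ contributes $\hat F(S)\hat F(S')x^ay^bz^c$ to the expectation in (7), where $a=|S\setminus S'|$, $b=|S'\setminus S|$ and $c=|S\cap S'|$. At most $m^{a+b+c}/(a!\,b!\,c!)$ pairs have these sizes.

Both $a+c$ and $b+c$ are positive and even. So either $c\ge2$, or $c=1$ and $a,b\ge1$, or $c=0$ and $a,b\ge2$. In each case
$$|mx|^a|my|^b|mz|^c\le m^2z^2+m^4x^2y^2.$$
Summing $1/(a!\,b!\,c!)$ over $a,b,c$ proves (7).

Together, (6) and (7) give
$$\mathbb E\Big|\sum_{p\text{ weak}}(F_p-q)\Big|\le\sqrt{2e^3q}\;m^2\kappa d\le9\,m^2\kappa d\,e^{-mt^2/4}. \tag{8}$$

**Other pairs.** By (6), at most $m^2\kappa d$ pairs are not weak. Since $m\ge1/t$, they include every pair with $|\tau_p|\ge t+\gamma$. For each non-weak pair, set $F^*_p=1$ if $|\tau_p|\ge t+\gamma$, set $F_p^*=0$ if $|\tau_p|<t-\gamma$, and set $F_p^*=F_p$ otherwise. Then $\frac1d\sum F_p^*$ lies in $[\eta(t+\gamma),\eta(t-\gamma)]$. Hoeffding's inequality gives
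$$\mathbb E|F_p-q-F_p^*|\le q+2e^{-m\gamma^2/2}\le4e^{-m\gamma^2/2}.$$
Summing over these pairs and adding (8) proves (3).

**From counts to matchings.** For $j\ne j'$ and signs $s,s'$ we have $u_i(sv_j+s'v_{j'})\le1+ss'v_jv_{j'}$. Under (2) this yields $|\tau_{ij}|+|\tau_{ij'}|\le1+\tau_0$, and the same holds within a column. The pairs with $|\tau_{ij}|>(1+\tau_0)/2$ therefore form a partial matching, so $\eta(t\pm\gamma)=\nu(t\pm\gamma)$. Finally, $13m^2e^{-m\gamma^2/4}\le500\gamma^{-4}e^{-m\gamma^2/8}$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 2

**Upper bounds.** The first case follows from Thm. 1. For the second, all $|\hat\tau_{ij}-\tau_{ij}|$ are at most $\gamma$ with probability at least $1-2d^2e^{-m\gamma^2/2}$. On that event, substituting $\hat\tau$ into the definition of $\nu(t)$ gives an accurate estimate.

**Reduction.** Suppose that $P,P'$ belong to the class and $\nu_P(t+\gamma)-\nu_{P'}(t-\gamma)>2\varepsilon$. The class and $\nu$ are invariant under permuting either set of coordinates. An accurate estimator therefore separates the shuffled laws $\bar P,\bar P'$ of the data, and
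$$\mathrm{TV}(\bar P,\bar P')\ge1/3\qquad\text{at }n=n^\star. \tag{9}$$
In particular $n^\star\ge1$, which allows us to absorb additive constants below. We use three constructions, two of which rely on Lemma 7 in App. C.

**The bound $n^\star\gtrsim\log(1/\varepsilon)$.** Let $x<1$ be the correlation at which a normal pair has Kendall correlation $t+\gamma$. Under $P'$, all $2d$ variables are independent standard normals. Under $P$, we give correlation $x$ to $L=\lfloor2\varepsilon d\rfloor+1\le3\varepsilon d$ of the pairs $(C_i,M_i)$. Both laws satisfy (2) and have $\kappa\le\sqrt3$.

The density of one correlated pair of columns has squared norm $(1-x^2)^{-n}$. Lemma 7 with $b=1$, $k=2$ and $N\ge d/2$ gives $\mathrm{TV}\le3\varepsilon(1-x^2)^{-n/2}$. Now apply (9).

**The bound $n^\star\gtrsim\log K$.** Fix a prime $p$ with $1-1/p\ge t+\gamma$. Let $s=p^k$, $k\ge0$, be the largest power of $p$ not exceeding $\min\{d,K\sqrt d/2\}$. Form $\lfloor d/s\rfloor$ groups of coordinates, each indexed by $\mathbb F_p^k$. They cover at least $d/2$ coordinates.

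For each example and each group, independently draw a uniformly random affine map $A:\mathbb F_p^k\to\mathbb F_p$, and set $M_j=A(j)\in\{0,\dots,p-1\}$. On the grouped coordinates, let $C=M$ under $P$, and let $C$ be an independent copy of $M$ under $P'$. Under both laws, the ungrouped variables are standard normals independent of everything else. Then $\nu_P(t+\gamma)\ge1/2$, because $\tau_{jj}=1-1/p$ on the groups, whereas $\nu_{P'}(t-\gamma)=0$.

The coordinates of $M$ are pairwise independent, as are those of $C$, so (2) holds. The contribution $Z$ of one group to $\langle v,v'\rangle$ has $\mathbb EZ=0$, $\mathbb EZ^2=s$ and $|Z|\le s$. Thus
$$\mathbb E\langle v,v'\rangle^4\le3d^2+s^2d\le K^2d^2.$$
The same holds for $u$, so $\kappa\le K$.

Within a group, the linear parts of the $n$ affine maps are linearly independent except with probability at most $p^n/s$. When they are, each vector of $\mathbb F_p^n$ occurs as a column exactly $s/p^n$ times. Conditionally on this happening in all groups on both sides, the shuffled data have the same law under $P$ and $P'$. Hence
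$$\mathrm{TV}(\bar P,\bar P')\le\frac{2dp^n}{s^2}\le\frac{2p^{n+2}}{\min\{d,K^2/4\}}\le\frac{2p^{n+2}}K,$$
and (9) applies. Together with the previous bound, this settles the first case.

**The bound $n^\star\gtrsim\log d$ for $t<(1+\tau_0)/2$.** For $a\in[1/2,1)$ let $\phi=(1-a)\cdot90^\circ$. With independent standard normals $G,G'$, define
$$z_j=G\cos(j\phi)+G'\sin(j\phi),\qquad j=0,1,2,3.$$
By Sheppard's formula, $z_j$ and $z_{j'}$ have Kendall correlation $1-|j-j'|(1-a)$. Even indices will be concepts and odd indices representations. A word such as $012$ denotes a copy of $(z_0,z_1,z_2)$, and different words are independent. We define two blocks $g,g'$, each with $b$ variables on either side.

| Case | Choice of $a$ | $b$ | Block $g$ | Block $g'$ |
|---|---|---|---|---|
| $t<1/2$ | $a=1/2$ | 2 | $01,\ 12$ | $012,\ 1$ |
| $t\ge1/2$ | $a>t$, with $2a-1<\tau_0$ and $3a-2<t$ | 4 | $0123,\ 12,\ 0,\ 3$ | $012,\ 123,\ 03$ |

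In the second case, any $a$ slightly above $t$ qualifies, and $3a-2>-t$. In both cases, the concept–representation pairs with $|\tau|\ge t$ are exactly the consecutive indices within a word. The largest matchings in $g$ and $g'$ thus have sizes $2$ and $1$ in the first case, and $3$ and $2$ in the second.

Now replace each $z_j$ by the index of its cell among $D$ equiprobable intervals. This preserves independence and changes each Kendall correlation by at most $2/D$. For large $D$ and small $\gamma$, the matching sizes are therefore unchanged at levels $t\pm\gamma$, and (2) holds. In the first case, (2) holds because $z_0$ and $z_2$ are independent.

Each pair of indices shares a word equally often in $g$ and in $g'$. The only exception is $\{0,2\}$ in the first case, and that pair is independent anyway. After shuffling within the block, any two columns thus have the same joint law under $g$ and $g'$. Relative to independent uniform columns, both densities are at most $D^{8n}$, so $\|g-g'\|_2^2\le2D^{8n}$.

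Let $P$ and $P'$ consist of $L=\lfloor d/8\rfloor$ independent copies of $g$ and $g'$ respectively, with all other variables independent and uniform on the $D$ cells. Each side splits into independent groups of size at most two, so $\kappa\le2\sqrt3\le K$. The aligned fractions differ by $L/d>1/8-1/25>2\varepsilon$. Lemma 7 with $k=3$ and $N\ge d/2$ gives $\mathrm{TV}\le2D^{4n}/\sqrt d$, and (9) finishes the proof. ∎

## B Proofs for Gaussian Checking

### B.1 Proof of Theorem 3

We prove both versions together. In the signed version, $\mathcal A$ contains only the nonzero $\alpha$ of even degree.

**Joint normality.** For $\alpha,\beta\in\mathcal A$, Hermite orthogonality gives
$$\mathbb EX_\alpha X_\beta=\mathbb EY_\alpha Y_\beta=\mathbb 1\{\alpha=\beta\},\qquad\mathbb EX_\alpha Y_\beta=\mathbb 1\{\alpha=\beta\}\,\mu_{|\alpha|}(R).$$
Each $X_\alpha$ and each $Y_\alpha$ is a normalized i.i.d. sum, hence asymptotically normal. Each also lies in the Wiener chaos of order $|\alpha|$ of the Gaussian vector $(\mathbf C,\mathbf M)$. Fact 8 gives the first claim.

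**Expansion of the likelihood ratio.** Let $\lambda=\{\alpha_1,\dots,\alpha_p\}$ be a multiset in $\mathcal A$, with multiplicities $\lambda(\alpha)$ and degree $\sum_s|\alpha_s|$. Put
$$S_\lambda(\mathbf C)=d^{-p/2}\sum_{i_1,\dots,i_p\text{ distinct}}\ \prod_{s=1}^ph_{\alpha_s}(\mathbf C_{i_s}).$$
The functions $e_\lambda=S_\lambda/\|S_\lambda\|_2$ with $p\le d$ form an orthonormal basis of the shuffle-invariant functions. Moreover, $\|S_\lambda\|_2^2\to\prod_\alpha\lambda(\alpha)!$.

The density $\mathcal L=d\bar P_R/dP_0$ is the projection of $dP_R/dP_0\in L^2(P_0)$ onto the functions that are invariant in both arguments. Hence
$$\mathcal L=\sum_{\lambda,\lambda'}c_{\lambda\lambda'}\,e_\lambda(\mathbf C)e_{\lambda'}(\mathbf M),\qquad c_{\lambda\lambda'}=\mathbb E_R[e_\lambda(\mathbf C)e_{\lambda'}(\mathbf M)].$$

Apply Mehler's formula in the singular bases of $R$. For $f,f'$ in the chaoses of orders $k,k'$, it gives
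$$|\mathbb E_Rf(\mathbf C)f'(\mathbf M)|\le\mathbb 1\{k=k'\}\,r^k\|f\|_2\|f'\|_2.$$
The matrix $(c_{\lambda\lambda'})$ is therefore block diagonal by degree, and block $k$ has operator norm at most $r^k$. Its size is at most the number $p_k$ of multisets of degree $k$, which does not depend on $d$. So the degree-$k$ part of $\mathcal L$ has squared norm at most $p_kr^{2k}$. Since $\sum_\alpha r^{2|\alpha|}\le(1-r^2)^{-n}$,
$$\sum_kp_kr^{2k}=\prod_{\alpha\in\mathcal A}(1-r^{2|\alpha|})^{-1}<\infty. \tag{10}$$
Truncating $\mathcal L$ at a large degree thus has a small $L^2(P_0)$ error, uniformly in $d$ and $R$.

**Terms of bounded degree.** We use the argument of Rubin and Vitale (1980). In the product $X_\alpha S_\lambda$, the terms in which $X_\alpha$ uses a new column sum to $S_{\lambda+\alpha}$. In the other terms, write $h_\alpha h_{\alpha_s}$ as $\mathbb 1\{\alpha=\alpha_s\}$ plus a centered function. The centered parts contribute $O(d^{-1/2})$ in $L^2$, so
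$$X_\alpha S_\lambda=S_{\lambda+\alpha}+\tfrac{d-p+1}d\,\lambda(\alpha)S_{\lambda-\alpha}+O_{L^2}(d^{-1/2}).$$
In the limit this is the recurrence of the monic Hermite polynomials. Induction on $p$, with Fact 9 to control products, yields
$$\|e_\lambda(\mathbf C)-H_\lambda(X)\|_2\to0,\qquad H_\lambda(X)=\prod_\alpha h_{\lambda(\alpha)}(X_\alpha).$$
The same holds for $\mathbf M$. These statements involve only the marginal laws, so they hold under both $P_0$ and $P_R$. By joint normality and Fact 9,
$$c_{\lambda\lambda'}\to\mathbb E_{Q_\mu}[H_\lambda(X)H_{\lambda'}(Y)]=\mathbb 1\{\lambda=\lambda'\}\prod_\alpha\mu_{|\alpha|}^{\lambda(\alpha)}.$$

**Conclusion.** By (10), the series
$$\mathcal L_\mu=\sum_\lambda\Big(\prod_\alpha\mu_{|\alpha|}^{\lambda(\alpha)}\Big)H_\lambda(X)H_\lambda(Y)$$
converges in $L^2(Q_0)$. By Mehler's formula it equals $dQ_\mu/dQ_0$. Let $\mathcal L'$ be the density for $R_d'$. Under $P_0$, the statistics $(X,Y)$ converge in law to $Q_0$. Each fixed truncation of $\mathcal L-\mathcal L'$ therefore converges in law to the same truncation of $\mathcal L_\mu-\mathcal L_{\mu'}$. The truncations are bounded in $L^2$, so their $L^1$ norms converge. The uniform tail bound then gives
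$$\mathbb E_{P_0}|\mathcal L-\mathcal L'|\to\mathbb E_{Q_0}|\mathcal L_\mu-\mathcal L_{\mu'}|.\qquad∎$$

### B.2 Proof of Theorem 4

Set $r^2=(1-\rho)/(1-\rho+\sigma^2)$, so that $1-r^2=e^{-2\mathcal I}$.

**Removing the common factor.** Write $\mathbf M=\sqrt\rho\,Z\mathbf 1^\top+\sqrt{1-\rho}\,\mathbf W$, where $Z\in\mathbb R^n$ and $\mathbf W$ have independent standard normal entries. We may treat $Z$ as observed: its conditional law given the data depends only on $\mathbf M$ and $\rho$, so it can be sampled. Multiply both data matrices on the left by an $(n-1)\times n$ matrix, chosen as a function of $Z$, with orthonormal rows orthogonal to $Z$. After rescaling, we obtain $n-1$ examples from (4) with $R=rB$.

Conversely, suppose $B\mathbf 1=\mathbf 1$. Take $n$ examples from (4) with $R=rB$, rescale, and add $\sqrt\rho\,Z\mathbf 1^\top$ to both matrices for a fresh $Z$. This produces $n$ examples from (5), without knowledge of $B$.

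**Upper bound.** Adding $3$ or $4$ to the first coordinate maps $\mathbb N_0^{n-1}$, at most two-to-one, into the multi-indices of even degree at least $4$. The sum of $r^{2|\alpha|}$ over the latter is thus at least $\frac12r^8(1-r^2)^{-(n-1)}$. Choose a finite set $\mathcal B$ of them with
$$\Lambda:=\sum_{\alpha\in\mathcal B}r^{2|\alpha|}\ge\tfrac14r^8e^{2(n-1)\mathcal I}.$$
Declare $B$ a signed permutation if
$$V:=\sum_{\alpha\in\mathcal B}r^{|\alpha|}X_\alpha Y_\alpha\ge(1-\varepsilon/2)\Lambda.$$

Under the null hypothesis, $\mu_k(rB)=r^k$ for even $k$. For any orthogonal $B$, the matrix $(B_{ij}^2)$ is doubly stochastic. Birkhoff's theorem then gives, for $k\ge4$,
$$\mu_k(rB)\le\frac{r^k}d\sum_{i,j}B_{ij}^2|B_{ij}|\le r^k\operatorname{mcc}(B).$$

Any sequence of matrices has a subsequence along which all $\mu_k$ converge. By Thm. 3, the limit of $V$ along it has variance at most $2\Lambda$. Its mean is $\Lambda$ under the null hypothesis and at most $(1-\varepsilon)\Lambda$ under the alternative. By Chebyshev's inequality, each worst-case error probability has limit superior at most $8/(\varepsilon^2\Lambda)$.

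**Lower bound.** The $4\times4$ matrix $A=\frac12\mathbf 1\mathbf 1^\top-I_4$ is orthogonal, has entries $\pm\frac12$ and fixes $\mathbf 1$. Let $B=I_d$. Let $B'$ be block diagonal with $\lceil\varepsilon d/2\rceil$ copies of $A$ and ones elsewhere on the diagonal. Then $\operatorname{mcc}(B')\le1-\varepsilon$. All row and column permutations of $B$ and $B'$ fix $\mathbf 1$, so the converse reduction gives
$$\mathrm{Err}\ge1-\mathrm{TV}(\bar P_{rB},\bar P_{rB'}),$$
with unsigned shuffling. The limiting moments are
$$\mu_k=r^k,\qquad\mu_k'=r^k(1-2\varepsilon+2\varepsilon\theta_k),\qquad\theta_k=3\cdot2^{-k}+(-2)^{-k}\in[0,1].$$

Two standard normal pairs with correlations $a,b\in[0,r]$ have Kullback–Leibler divergence at most $(a-b)^2/(1-r)^2$. To see this, pass to the sum and difference of the coordinates and use $x-1-\log x\le(x-1)^2/x$. Therefore
$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le\frac{4\varepsilon^2}{(1-r)^2}\sum_\alpha r^{2|\alpha|}\le\frac{4\varepsilon^2e^{2n\mathcal I}}{(1-r)^2}.$$
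Pinsker's inequality and Thm. 3 give the lower bound.

**Recovery.** By the converse reduction we may work in model (4). There the mutual information between the permutation and the data is at most $nd\,\mathcal I$, by the capacity of the Gaussian channel. Let $F$ be the number of correctly matched concepts. For a guess that is independent of the permutation,
$$\mathbb E\,d^F=\sum_{k\le d}(d-1)^k/k!\le e^d.$$
The Donsker–Varadhan inequality gives $\mathbb E[F]\log d\le nd\,\mathcal I+d$ for any estimator. ∎

### B.3 Proof of Corollary 5

Suppose the condition fails. Along a subsequence, the even moments of $R_d$ and $R_d'$ have common limits, while $|s(R_d)-s(R'_d)|>2\varepsilon$ for some $\varepsilon>0$. For every fixed $n$, the signed version of Thm. 3 gives $\mathrm{TV}(\bar P_{R_d},\bar P_{R_d'})\to0$. An estimator with error at most $\varepsilon$ would force this distance to be at least $1/3$, as in (9).

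Suppose the condition holds, and fix $\varepsilon$. There is an integer $j$ such that $|s(R)-s(R')|\le\varepsilon$ whenever $d\ge j$ and the even moments of $R,R'$ up to order $j$ differ by at most $1/j$. Otherwise, counterexamples for $j=1,2,\dots$ would violate the condition.

To estimate $\mu_k(R)$, average $X_\alpha Y_\alpha$ over the $n$ multi-indices of degree $k$ that are supported on a single example. These terms are independent and unbiased, with variance at most $9^k$ by Fact 9. For $n$ depending only on $j$, all the estimates are within $1/(2j)$ of their targets with probability at least $2/3$. Return $s(R')$ for any admissible $R'$ whose moments are within $1/(2j)$ of the estimates. ∎

### B.4 Proof of Proposition 6

The MCC is $1$-Lipschitz in the entrywise maximum norm. By Bernstein's inequality, $\min\{1,\operatorname{mcc}(\mathbf C^\top\mathbf M/n)\}$ therefore attains the stated rate.

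For the lower bound, let $x^2=\min\{r^2/4,\log(d)/(8n)\}$. Let $R$ and $R'$ be block diagonal with $L=\lfloor d/4\rfloor$ copies of
$$\begin{pmatrix}x&0\\0&x\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}x&x\\0&0\end{pmatrix}$$
respectively, and zeros elsewhere. Their MCCs differ by $Lx/d$.

The two blocks have the same entries, so after shuffling any two of their columns have the same joint law. The density of a block with cross-covariance $A$ has squared norm
$$\det(I-A^\top A)^{-n}\le(1-2x^2)^{-n}\le e^{4nx^2}\le\sqrt d.$$
Lemma 7 with $b=2$, $k=3$ and $N\ge d/2$ gives $\mathrm{TV}\le\sqrt2\,d^{-1/4}$. Le Cam's two-point bound finishes the proof. ∎

## C Probability Results

The following lemma combines Lindeberg's replacement method with Hoeffding's decomposition of U-statistics. Fix a law $\Gamma$ for a single column. A *block* is a joint law of $b$ concept columns and $b$ representation columns, identified with its density in $L^2(\Gamma^{\otimes2b})$.

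**Lemma 7.** *Let $g,g'$ be blocks. Suppose that, after shuffling each side within the block, any $k-1$ columns have the same joint law under $g$ and $g'$. Let $\bar P$ and $\bar P'$ be the shuffled laws of $L$ independent copies of $g$ and $g'$ respectively, together with $N\ge1$ independent columns with law $\Gamma$ on each side. Then*
$$\mathrm{TV}(\bar P,\bar P')\le\tfrac L2\,(b/N)^{k/2}\,\|g-g'\|_2.$$

*Proof.* Replace the blocks one at a time. In each step the other $L-1$ blocks are common to both laws, and can be inserted afterwards by the same random operation. It thus suffices to treat $L=1$.

Let $f$ be the symmetrization of $g-g'$ within each side. The difference of the two shuffled densities is the average of $f$ over all choices of $b$ of the $N+b$ columns on each side. In the orthogonal Hoeffding decomposition of $f$, the terms involving $s$ concept columns and $s'$ representation columns are $\binom bs\binom b{s'}$ copies of one function $f_{s,s'}$. By assumption, $f_{s,s'}=0$ when $s+s'<k$.

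After averaging, each of the $\binom{N+b}s\binom{N+b}{s'}$ orthogonal copies of $f_{s,s'}$ has coefficient $\beta_s\beta_{s'}$, where
$$\beta_s=\binom bs\Big/\binom{N+b}s\le\Big(\frac b{N+b}\Big)^s.$$
The squared norm of the average is therefore
$$\sum_{s+s'\ge k}\beta_s\beta_{s'}\binom bs\binom b{s'}\|f_{s,s'}\|_2^2\le(b/N)^k\|f\|_2^2.$$
Finally, $\|f\|_2\le\|g-g'\|_2$, and total variation is at most half the $L^2$ distance between densities. ∎

We also use two published results.

**Fact 8** (Peccati and Tudor, 2005). *Consider a sequence of random vectors of fixed length whose coordinates lie in Wiener chaoses of fixed orders and whose covariance matrices converge. If each coordinate is asymptotically normal, then the vector is asymptotically jointly normal.*

**Fact 9** (Gaussian hypercontractivity). *A polynomial $f$ of degree at most $k$ in jointly Gaussian variables satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$.*

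**Bounds on the dependence index.** With independent groups of sizes $s_g\le s$, the variable $\langle u,u'\rangle$ is a sum of independent centered terms bounded by $s_g$. Its fourth moment is at most $3(\sum_gs_g^2)^2\le3s^2d^2$, which gives $\kappa\le\sqrt3\,s$.

For a Gaussian copula, $u$ has the law of $\operatorname{sign}(G)$, where $G\sim\mathcal N(0,\Sigma)$ has unit variances and $\Sigma\preceq\lambda I$. For such $G$ and nonnegative $f_i$, Chen et al. (2015) prove that $\mathbb E\prod_if_i(G_i)\le\prod_i\|f_i(G_i)\|_\lambda$. Conditioning on $u'$, we obtain
$$\mathbb E\,e^{\theta\langle u,u'\rangle}\le\cosh(\lambda\theta)^{d/\lambda}\le e^{\lambda d\theta^2/2}\qquad\text{for all }\theta\in\mathbb R.$$
Hence $\mathbb E\langle u,u'\rangle^4\le16\lambda^2d^2$, which gives $\kappa\le4\lambda$.
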